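\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\ep}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf On the largest gradient differences of deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the size of the largest jump of the gradient produced by each layer of a random ReLU network of fixed depth. We obtain its order for every input dimension, and its exact leading constant when the input dimension is sublogarithmic in the width. The only condition on the widths is that they diverge and that the largest is subexponential in the smallest. This gives a necessary and sufficient condition for one layer to dominate another. It contains the theorem of Kim and Kim that the narrowest layer dominates when the input dimension is fixed and the widths are distinct powers of a parameter. It also shows that their conclusion can be reversed when either restriction is removed.
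\end{abstract}

\section{Introduction}

A deep neural network (DNN) builds a function by composing simple layers. With the ReLU activation, this function is continuous and piecewise linear. Its departure from linearity is described by where its gradient jumps and by how large the jumps are.

The first question has been studied extensively. \citet{mont} show that depth can create exponentially many linear regions. For random parameters, \citet{hr} estimate the expected volume of the boundaries between regions, and \citet{oh} find its leading term for Gaussian networks of proportional widths.

On the second question, the closest work, and the strongest that we know, is \citet{kk}. They take independent, symmetric and bounded parameters, a fixed input dimension $p$, and $L$ hidden layers of widths $n_l=n^{\alpha_l}$ with distinct exponents. They show that the largest jump at the narrowest layer, of width $n_*$, dominates the largest jump at any other layer $l$. Their bound on the ratio is $\sqrt{n_*/n_l}\,(\log n)^{4L-2}$. This leaves open the true size of the jumps, the comparison of layers with similar widths, and the case of high-dimensional inputs.

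In this paper we settle these three points under the same assumption on the parameters. For fixed $p$, after a common normalization, the largest jump is asymptotic to an explicit constant times $\log n_l/\sqrt{n_l}$ at an inner layer, and times $\sqrt{\log n_l/n_l}$ at the first and last hidden layers. For arbitrary $p$ we give upper and lower bounds that agree up to a constant factor. It follows that the dominant layer is decided by an effective width, which depends on the position of the layer and on $p$. We also treat Gaussian parameters.

A related quantity is the Lipschitz constant, which is the largest gradient rather than the largest jump. It is estimated by \citet{geu} and, sharply for wide Gaussian networks without biases, by \citet{dir}. From the latter we take the ideas of combining Dudley's inequality with hyperplane tessellations, and of using Sudakov minoration for lower bounds. Restarting an estimate at a narrow layer is an idea of \citet{bbc}. Our problem has two further difficulties. The leading constant requires the joint moderate deviations of a forward and a backward derivative, and a lower bound must make both large at a zero of the node in question.

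Section 2 states the results, Section 3 applies them to three architectures, and Section 4 concludes. The proofs are in the Appendix.

\section{Largest Gradient Differences of Deep Neural Networks}

\subsection{Gradient differences}

Fix $L\ge2$, and let $n_0=p$ and $n_{L+1}=1$. With $h^{(0)}=x\in\R^p$ and $\sigma(z)=\max(z,0)$, the network is
\[
z^{(k)}=W_kh^{(k-1)}+b_k\in\R^{n_k},\quad h^{(k)}=\sigma(z^{(k)})\quad(1\le k\le L),\qquad f(x)=\beta_0+\beta^Th^{(L)}.
\]
The activation pattern $R(x)$ has entries $R^{(k)}_j(x)=I(z_j^{(k)}(x)\ge0)$. Let $\cR=\{R(x):x\in\R^p\}$. For any binary array $R$, replacing each $\sigma(z^{(k)}_j)$ by $R_j^{(k)}z_j^{(k)}$ turns $f$ into an affine function, whose gradient we call $\nabla_R$. Following \citet{kk}, the gradient difference at the node $(l,j)$ is
\[
\nabla^2_{(l,j),R}=\nabla_R-\nabla_{R'},
\]
where $R'$ is $R$ with the entry $(l,j)$ reversed.

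We say that $(l,j,R)$ is \emph{realized at} $x$ if a hyperplane through $x$ cuts some ball centered at $x$ into two halves with patterns $R$ and $R'$. In that case $\nabla^2_{(l,j),R}$ is an actual jump of $\nabla f$. Define
\[
\overline\Delta_l=\max_{j\le n_l,\ R\in\cR}\|\nabla^2_{(l,j),R}\|.
\]
Let $\underline\Delta_l$ be the same maximum restricted to triples realized at a point of $(-1,1)^p$, or zero if there are none. The lower bound of \citet{kk} uses the pattern of a fixed input, and so concerns $\overline\Delta_l$. We bound $\overline\Delta_l$ from above and $\underline\Delta_l$ from below, and write $\Delta_l$ for either one. Realized triples are supplied by the next proposition.

\begin{proposition}\label{prop}
Let $\Gamma$ be a fixed line in $\R^p$, and let the parameters be independent with densities. Almost surely, every $z_j^{(l)}$ has finitely many zeros on $\Gamma$, and $(l,j,R(x))$ is realized at each such zero $x$.
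\end{proposition}

\subsection{Asymptotic size with random parameters}

Let all weights and biases be independent with a common symmetric distribution $G$ that has bounded support and a bounded density. Let $\mu$ be its variance, let $\tau$ be the right endpoint of its support, and put $\kappa=\tau/\sqrt\mu$. The numbers $p,n_1,\dots,n_L$ depend on an index $n\to\infty$. With $n_*$ and $n^*$ the smallest and largest of $n_1,\dots,n_L$, we assume only that
\begin{equation}\label{A}
n_*\to\infty,\qquad \log n^*=o(n_*).
\end{equation}
There is no condition on $p$. Put
\[
d_k=\min(n_0,n_1,\dots,n_k),\qquad s_l=\mu\prod_{1\le k\le L,\ k\ne l}\sqrt{\mu n_k/2}.
\]
Thus $s_l$ is $n_l^{-1/2}$ times a factor common to all layers.

\begin{theorem}\label{main}
Assume \eqref{A}.

(i) There are constants $c,C>0$, depending only on $L$ and $G$, such that $\Pr\{c\gamma_l\le\Delta_l/s_l\le C\gamma_l\}\to1$ for every $l$, where
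\[
\gamma_l=\begin{cases}
\sqrt{p\,(d_2+\log n_1)},&l=1,\\
\sqrt{(p+\log n_l)(d_{l+1}+\log n_l)},&1<l<L,\\
\sqrt{p+\log n_L},&l=L.
\end{cases}
\]

(ii) If $p=o(\log n_l)$, and in particular if $p$ is fixed, then
\[
\frac{\Delta_l}{s_l}=(1+o_P(1))\begin{cases}
\kappa\sqrt{2p\log n_1},&l=1,\\
\log n_l,&1<l<L,\\
\kappa\sqrt{2\log n_L},&l=L.
\end{cases}
\]
\end{theorem}

We say that layer $k$ \emph{dominates} layer $l$ if $\Delta_l/\Delta_k\to0$ in probability.

\begin{corollary}\label{cor}
Under \eqref{A}, layer $k$ dominates layer $l$ if and only if $n_k/\gamma_k^2=o(n_l/\gamma_l^2)$. In each of the following cases this is equivalent to $\tilde n_k=o(\tilde n_l)$, for the stated effective widths $\tilde n_l$.

(a) The dimension $p$ is fixed, $\tilde n_l=n_l$ for $l\in\{1,L\}$, and $\tilde n_l=n_l/\log n_l$ otherwise.

(b) We have $p\ge\log n^*$ and $\tilde n_l=n_l/d_{l+1}$.
\end{corollary}

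\begin{proof}
The criterion follows from Theorem \ref{main}(i). The quantity $n_l/\gamma_l^2$ has order $\tilde n_l/\log\tilde n_l$ in case (a), and order $\tilde n_l/p$ in case (b).
\end{proof}

\subsection{Remarks}

A gradient difference is the product of the gradient of a node and the derivative of the output with respect to that node. At the first and last hidden layers, one of these factors consists of single weights and has no Gaussian tail. This is why those layers are exceptional. The exception disappears for Gaussian parameters.

\begin{theorem}\label{gauss}
Let $G=N(0,\mu)$ instead, and assume \eqref{A}. For every $1\le l\le L$, Theorem \ref{main}(i) holds with $\gamma_l=\sqrt{(p+\log n_l)(d_{l+1}+\log n_l)}$. If $p=o(\log n_l)$, then $\Delta_l=(1+o_P(1))s_l\log n_l$.
\end{theorem}

The second condition in \eqref{A} cannot be removed from Theorem \ref{main}. For $L=2$ and $p=1$ we always have $\Delta_1\le\tau^3n_2$, while $s_1\gamma_1$ has order $\sqrt{n_2\log n_1}$. So (ii) fails when $\log n_1/n_2$ tends to a large constant, and (i) fails when it diverges.

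\section{Examples}

Throughout this section $G$ is bounded.

\subsection{Polynomially separated widths}

Let $p$ be fixed and let $n_l=n^{\alpha_l}$ with distinct positive exponents. Corollary \ref{cor}(a) recovers Theorem 1 of \citet{kk}, and Theorem \ref{main}(ii) gives the exact ratios. For instance, for an inner layer $l$,
\[
\frac{\Delta_l}{\Delta_L}=(1+o_P(1))\frac{\alpha_l}{\kappa\sqrt{2\alpha_L}}\sqrt{\frac{n_L\log n}{n_l}}.
\]
The power of the logarithm does not depend on the depth.

\subsection{Nearly equal widths}

Let $p$ be fixed and $L=3$. If the widths are equal, the middle layer dominates the other two. It still does so when $n_1=n_2=\lceil n\sqrt{\log n}\rceil$ and $n_3=n$. Hence the condition that $n_L/n_l\to0$ for all $l<L$, discussed in Section 2.4 of \citet{kk}, does not by itself make the last layer dominant.

\subsection{High-dimensional inputs}

If $p\ge n_1\ge\dots\ge n_L$, then $\tilde n_l=n_l/n_{l+1}$. The layers are therefore ranked by their compression ratios. For $L=2$, $p=n_1=n^3$ and $n_2=n^2$, the ratio $\Delta_1/\Delta_2$ has order $\sqrt n$. The wider layer dominates, although the widths are polynomially separated.

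\section{Concluding Remarks}

Under \eqref{A}, we have found the order of the largest gradient difference of every layer in every input dimension, and have thereby characterized when one layer dominates another. The leading constant when $p$ is at least of order $\log n_l$ remains open, as do the fluctuations in Theorem \ref{main}(ii). Our constants depend on $L$, and the results do not address growing depth or trained parameters.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop}}

This is a standard general position argument; compare \citet{kk} and \citet{oh}. For a binary array $R$ and a node $\nu$, let $z^R_\nu$ be the affine preactivation obtained by freezing the pattern at $R$. Induction over the layers shows that
\begin{equation}\label{frozen}
R(x)=R\iff I(z_\nu^R(x)\ge0)=R_\nu\ \text{ for all }\nu,
\end{equation}
and in that case $z_\nu(x)=z_\nu^R(x)$.

The bias of $\nu$ enters $z_\nu^R$ additively, so almost surely $z_\nu^R$ has at most one zero on $\Gamma$. If $\nu'\ne\nu$ lies in the same or a later layer, this zero does not depend on the bias of $\nu'$. Hence it is almost surely not a zero of $z_{\nu'}^R$. There are finitely many choices of $R,\nu,\nu'$. So each node has finitely many zeros on $\Gamma$, and no other node vanishes at any of them. Near such a zero the other nodes keep their signs, and the vanishing node is affine and nonconstant. \qed

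\subsection{Proofs of Theorems \ref{main} and \ref{gauss}}

We write w.h.p.\ for ``with probability tending to one'', and always take $n$ large. The constants $c,C>0$ depend only on $L$ and $G$ and may change from line to line. The symbol $\omega$ denotes a quantity of the form $C\ep^c$. Let $\cF_k$ be generated by the parameters of the first $k$ layers. We fix $l$ and put $\lambda=\log n_l$, so that $\lambda\to\infty$ and $\lambda=o(n_*)$.

Divide all parameters by $\sqrt\mu$ and keep their names. They are now copies of a variable $\xi$ with variance one and $|\xi|\le\kappa$. Put $\bar W_k=(W_k,b_k)$, $\bar h_0=\bar x=(x,1)$ and
\[
z_k=\bar W_k\bar h_{k-1},\qquad h_k=\sqrt{2/n_k}\,\sigma(z_k),\qquad \bar h_k=(h_k,\rho_k),\qquad \rho_k=\prod_{i=1}^k\sqrt{\frac{2}{\mu n_i}}.
\]
Each $z_k$ is a positive constant multiple of the original $z^{(k)}$, so the patterns are unchanged. Let
\[
D_k(R)=\sqrt{2/n_k}\,\mathrm{diag}(R^{(k)}),\qquad J_{i,k}(R)=D_k(R)W_k\cdots D_{i+1}(R)W_{i+1},
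\]
with $J_{k,k}$ the identity. If $w_j$ denotes the $j$th row of $W_l$, the chain rule gives for the original network
\begin{equation}\label{factor}
\begin{gathered}
\|\nabla^2_{(l,j),R}\|=s_l\,\|F_j(R)\|\,|B_j(R)|,\\
F_j(R)=J_{0,l-1}(R)^Tw_j,\qquad B_j(R)=\ip{\beta}{J_{l,L}(R)e_j}.
\end{gathered}
\end{equation}

We use four known facts. In them, the vector $w$ and the matrix $W$ have independent entries distributed as $\xi$. We write $N(T,s)$ for the least number of sets of diameter at most $s$ that cover $T$.

\begin{itemize}
\item[(F1)] If $W$ has $m$ rows, $\sup_{t\in T}\|t\|\le r$ and $u\ge0$, then with probability at least $1-e^{-u}$,
\[
\sup_{t\in T}\|Wt\|\le C\Big(r\sqrt{m+u}+\int_0^r\sqrt{\log N(T,s)}\,ds\Big).
\]
This is Theorem 1.4 of \citet{lmpv} combined with Dudley's inequality.
\item[(F2)] If $\|t\|=1$, then $\ip wt$ has a density bounded by $C$ \citep[Theorem 4.1]{rv}.
\item[(F3)] If $\Phi$ is convex and $r$-Lipschitz, then $\Pr\{|\Phi(w)-\E\Phi(w)|\ge s\}\le Ce^{-cs^2/r^2}$. This is Talagrand's concentration inequality; see \citet{blm}.
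\item[(F4)] Let $\varepsilon_i$ be independent uniform signs and $\mathsf b(T)=\E\max_{t\in T}\sum_i\varepsilon_it_i$. Applying to every coordinate a $1$-Lipschitz function that vanishes at $0$ does not increase $\mathsf b(T)$. If the points of $T$ are at mutual distance at least $a$ and satisfy $\|t\|_\infty\le b$, then $\mathsf b(T)\ge c\min(a\sqrt{\log|T|},a^2/b)$. Both results are Talagrand's; see \citet[Theorems 2.2 and 2.7]{bl}.
\end{itemize}

If $x,t,t'$ are $\cF_{k-1}$-measurable, $D=D_k(R(x))$ and $0<\ep\le1$, Bernstein's inequality gives
\begin{equation}\label{bern}
\Pr\big\{|\ip{D\bar W_kt}{D\bar W_kt'}-\ip t{t'}|>\ep\|t\|\|t'\|\ \big|\ \cF_{k-1}\big\}\le2e^{-c\ep^2n_k}.
\end{equation}
Indeed, the first inner product is an average of independent subexponential variables $2I(\ip w{\bar h_{k-1}(x)}\ge0)\ip wt\ip w{t'}$. By symmetry their mean is $\ip t{t'}$, as in Lemma 1 of \citet{kk}. The same bound holds with $D=n_k^{-1/2}I$. Appending zeros to $t,t'$ gives it for $W_k$ in place of $\bar W_k$.

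\subsubsection{Technical lemmas}

Let $\psi(\ep)=\log(e/\ep)$. For $d\ge1$, call a set $T$ \emph{$d$-small} if
\[
\sup_{t\in T}\|t\|\le C,\qquad \log N(T,\ep)\le Cd\,\psi(\ep)^C\quad(0<\ep\le1).
\]
A ball of radius $C$ in dimension at most $Cd$ is $d$-small. So is a bounded H\"older image of a $d$-small set. The constants in this definition will increase only finitely many times per layer. We write $t_I$ for the restriction of $t$ to the coordinates in $I$.

\begin{lemma}\label{matrix}
Let $T$ be deterministic and $d$-small, and let $W$ have $m\ge d$ rows, where $m\to\infty$. W.h.p., for all $t,t'\in T$:

(a) $\|(Wt)_I\|^2\le Cm\sqrt\ep$ whenever $d/m\le\ep\le1$ and $|I|\le\ep m$;

(b) $\|W(t-t')\|^2\le Cm\|t-t'\|$.
\end{lemma}

\begin{proof}
Apply (F1) to each submatrix with $k$ rows, with $u=2k\psi(k/m)$. As $\binom mk\le e^{k\psi(k/m)}$, the total failure probability is at most $\sum_{k=1}^m(k/em)^k\to0$. The resulting bound $C(d+k\psi(k/m))$ on the squared norm proves (a).

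Let $T_\ep=\{t-t':t,t'\in T,\ \|t-t'\|\le\ep\}$. Since $N(T_\ep,s)\le N(T,s/2)^2$, the integral in (F1) for $T_\ep$ is at most $C\sqrt{d\ep}$. Apply (F1) with $\ep=2^{-i}$ and $u=m+i$ for all $i\ge0$. Outside probability $2e^{-m}$, we get $\sup_{t\in T_\ep}\|Wt\|\le C\sqrt{m\ep}$ at all these scales. This proves (b) for distances at most one. Larger distances are covered by (a) with $\ep=1$.
\end{proof}

For a $\lambda$-small set $T$, the same entropy estimate and (F1), with one row and $u=\lambda/\ep$, give
\begin{equation}\label{incr}
\Pr\Big\{\sup_{t\in T_\ep}|\ip wt|>C\sqrt{\ep\lambda}\Big\}\le e^{-\lambda/\ep}\qquad(0<\ep\le1).
\end{equation}

The next lemma bounds the entropy of $\cR_k=\{R^{(k)}(x):x\in\R^p\}$ without any logarithm of the widths.

\begin{lemma}\label{patterns}
W.h.p., for all $k\le L$ and $0<\ep\le1$, the set $\cR_k$ can be split into at most $\exp\{Cd_k\psi(\ep)^C\}$ classes of Hamming diameter at most $\ep n_k$.

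If $p=o(n_*)$ and $\ep$ is fixed, one can choose $e^{O(p)}$ inputs $\cF_{k-1}$-measurably so that w.h.p.\ every member of $\cR_k$ is within distance $\ep n_k$ of the pattern of one of them.
\end{lemma}

\begin{proof}
We show at the same time, by induction, that $H_k=\{\bar h_k(x)/\|\bar h_k(x)\|:x\in\R^p\}$ is w.h.p.\ $d_k$-small. This holds for $k=0$. Condition on $\cF_{k-1}$, suppose that $H_{k-1}$ is $d$-small with $d=d_{k-1}$, and write $m=n_k$ and $W=\bar W_k$. Let $C_0\ge1$ be a large constant. If $m\le C_0d$, then $m\le C_0d_k$, and the claims follow from $H_k\subset\R^{m+1}$ and $|\cR_k|\le2^m$. So let $m>C_0d$. Then $d_k=d$, and Lemma \ref{matrix} applies to $H_{k-1}$.

By (F2) and symmetry, $\Pr\{\ip wu\ge c\}\ge1/3$ for unit vectors $u$. By Hoeffding's inequality, $\|\sigma(Wu)\|\ge c\sqrt m/2$ outside probability $e^{-m/72}$. A net of $H_{k-1}$ at a small constant scale has at most $e^{Cd}$ points. If $C_0$ is large, a union bound and Lemma \ref{matrix}(b) show that w.h.p.\ $\|\sigma(Wu)\|\ge c\sqrt m/4$ on all of $H_{k-1}$. The positively homogeneous map
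\[
\Psi(u)=\big(\sqrt{2/m}\,\sigma(Wu),\ \sqrt{2/(\mu m)}\,u_{\rm last}\big)
\]
sends $\bar h_{k-1}$ to $\bar h_k$. On $H_{k-1}$ it is $1/2$-H\"older and bounded away from zero. Hence $H_k$, the image of $H_{k-1}$ under $\Psi/\|\Psi\|$, is $d$-small.

Put $\delta=d/m$. For each dyadic $\eta\in[\delta,1]$, choose an $\eta^3$-net $\cN_\eta\subset H_{k-1}$ with $\log|\cN_\eta|\le Cd\psi(\eta)^C$. Let $Z_u$ count the coordinates of $Wu$ of modulus at most $\eta$. By (F2), $\E e^{Z_u}\le e^{Cm\eta}$. Thus, outside probability $(1+\log_2m)/m$,
\[
Z_u\le Cm\eta+\log|\cN_\eta|+\log m\qquad\text{for all such }\eta\text{ and all }u\in\cN_\eta.
\]
If $u'\in H_{k-1}$ and $\|u-u'\|\le\eta^3$, then by Lemma \ref{matrix}(b) at most $Cm\eta$ coordinates of $W(u-u')$ exceed $\eta$ in modulus. Since $\log m\le d\psi(\delta)$, the signs of $Wu$ and $Wu'$ differ in at most
\[
C\big(m\eta+d\psi(\delta)^C\big)\le Cm\sqrt\eta
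\]
places. This proves the first claim for $\ep\ge C\sqrt\delta$, and it proves the second claim.

For the smallest $\eta$, the left side is at most $Cd\psi(\delta)^C$. The size of a Hamming ball of radius $r$ is at most
\begin{equation}\label{ball}
\delta^{-r}(1+\delta)^m\le e^{r\psi(\delta)+d}.
\end{equation}
Hence $\log|\cR_k|\le Cd\psi(\delta)^C$. For $\ep<C\sqrt\delta$ we have $\psi(\delta)\le C\psi(\ep)$, so singletons serve as classes.
\end{proof}

\begin{lemma}\label{propagate}
Let $d\ge d_k$ and $d'=\min(d,n_k)$. Let $T\subset\R^{n_{k-1}}$ be $\cF_{k-1}$-measurable and w.h.p.\ $d$-small. Then w.h.p.\ the set $\sqrt{d'/d}\,\{D_k(R)W_kt:R\in\cR,\ t\in T\}$ is $d'$-small.
\end{lemma}

\begin{proof}
Write $m=n_k$. If $d>m$, then (F1) with $u=m$ gives $\sup_T\|W_kt\|\le C\sqrt d$. The set in question then lies in a ball of radius $C$ in $\R^m$.

Let $d\le m$. By Lemma \ref{matrix} the set is bounded, and
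\begin{equation}\label{stable}
\|D_k(R)W_kt-D_k(R')W_kt'\|\le C\ep^{1/4}
\end{equation}
whenever $\|t-t'\|\le\ep\le1$ and one of the following holds: $R^{(k)}=R'^{(k)}$; or these patterns differ in at most $\ep m$ places and $\ep\ge d/m$. For $\ep\ge d/m$, combine a cover of $T$ with the classes of Lemma \ref{patterns}. For $\ep<d/m$, use singletons of $\cR_k$ instead. There are few enough of them, because Lemma \ref{patterns} at scale $d/m$ and \eqref{ball} give $\log|\cR_k|\le Cd\psi(d/m)^C\le Cd\psi(\ep)^C$.
\end{proof}

Two patterns are \emph{$\ep$-close} if they differ in at most $\ep n_k$ places in each layer $k$ under consideration. A vector $t\in\R^m$, $m\ge n_*$, is \emph{flat} if $\|t_I\|\le C\ep^{1/4}$ whenever $\lambda/n_*\le\ep\le1$ and $|I|\le\ep m$. Sums of two flat vectors are flat. The two factors in \eqref{factor} correspond to
\begin{equation}\label{pairs}
(J,V)=(J_{0,l-1},S^{p-1})\ \text{ if }l>1,\qquad (J,V)=(J_{l,L},\{e_1,\dots,e_{n_l}\})\ \text{ if }l<L.
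\end{equation}
The set $T=\{J(R)v:R\in\cR,\ v\in V\}$ is $\cF_{l-1}$-measurable in the first case and $\cF_L$-measurable in the second. So are the events in the next lemma.

\begin{lemma}\label{low}
Let $p\le\lambda$, let $(J,V)$ be as in \eqref{pairs}, and fix $\ep\in(0,1]$. W.h.p., uniformly in $R,R'\in\cR$ and $v,v'\in V$:

(a) $T$ is $\lambda$-small and consists of flat vectors;

(b) $\|J(R)v-J(R')v'\|\le\omega$ if $\|v-v'\|\le\ep$ and $R,R'$ are $\ep$-close in the layers occurring in $J$;

(c) $\ip{J(R)v}{J(R)v'}=\ip v{v'}+o(1)$.
\end{lemma}

\begin{proof}
The set $V$ is $\lambda$-small and $d_k\le\lambda\le n_k$. By Lemma \ref{propagate}, its successive images are $\lambda$-small. Flatness follows from Lemma \ref{matrix}(a) at the last layer, and (b) follows by iterating \eqref{stable}.

For (c), consider layer $k$. Apply \eqref{bern} to all pairs in an $\ep$-net of the set entering that layer, and to all the inputs provided by Lemma \ref{patterns}. There are $e^{O(\lambda)}$ cases and $\lambda=o(n_k)$, so a union bound applies. By \eqref{stable}, w.h.p.\ every $D_k(R)W_k$ with $R\in\cR$ preserves all inner products on that set up to $C\ep^{1/4}$. Sum over the layers and let $\ep$ decrease to zero slowly.
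\end{proof}

\begin{lemma}\label{moderate}
For fixed $\alpha>0$ and deterministic flat vectors $t$ with $\|t\|\to r>0$,
\[
\Pr\{\ip wt\ge\alpha\sqrt\lambda\}=n_l^{-\alpha^2/(2r^2)+o(1)}.
\]
\end{lemma}

\begin{proof}
The function $\Lambda(s)=\log\E e^{s\xi}$ satisfies $0\le\Lambda(s)\le Cs^2$, and $\Lambda(s)\sim s^2/2$ at zero. Let $t\in\R^m$ and fix $\ep$. At most $\ep m$ coordinates exceed $\|t\|/\sqrt{\ep m}$ in modulus, and their squares sum to at most $C\sqrt\ep$. On the other coordinates $\sqrt\lambda\,t_i\to0$ uniformly. As $\ep$ is arbitrary, $\lambda^{-1}\sum_i\Lambda(s\sqrt\lambda\,t_i)\to s^2r^2/2$ for every real $s$. By the G\"artner--Ellis theorem, $\ip wt/\sqrt\lambda$ satisfies the large deviation principle with speed $\lambda$ and rate function $\alpha\mapsto\alpha^2/(2r^2)$.
\end{proof}

Since the lemma holds along every sequence, it is uniform over families of flat vectors whose norms converge uniformly.

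Let $\cG(x)$ be the event that, for all $1\le k\le L$,
\[
\|\bar x\|/2\le\|\bar h_k(x)\|\le2\|\bar x\|,\qquad \|\bar h_k(x)\|_\infty\le n_*^{-1/3}\|\bar x\|.
\]

\begin{lemma}\label{segment}
Fix $\ep\in(0,1)$. Uniformly over deterministic $x,v$ with $0<\|v\|\le\ep\|\bar x\|$, w.h.p.\ $\cG(x)$ holds and $R(x+sv)$ is $C\sqrt\ep$-close to $R(x)$ for all $|s|\le1$.
\end{lemma}

\begin{proof}
Iterating \eqref{bern} and using $\rho_k\le Cn_*^{-1/2}$ gives $\|\bar h_k(x)\|/\|\bar x\|\to1$ in probability. Sub-Gaussian tails give $\|z_k(x)\|_\infty\le C\sqrt{\log n_k}\,\|\bar x\|$ w.h.p. This proves $\cG(x)$.

Except at finitely many $s$, the derivative of $z_k(x+sv)$ is $W_kJ_{0,k-1}(R(x+sv))v$. Divide its norm by $\sqrt{n_k}\|v\|$. By \eqref{bern} and the mean identity following it, the quotient tends to one in probability and has second moment one. So it tends to one in $L^1$, uniformly in $s$. Integrating over $s$, we find that w.h.p.
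\[
\sup_{|s|\le1}\|z_k(x+sv)-z_k(x)\|\le3\ep\sqrt{n_k}\,\|\bar x\|.
\]
For each $s$, then, at most $9\ep n_k$ coordinates move by more than $\sqrt\ep\|\bar x\|$. By (F2) and the law of large numbers, w.h.p.\ at most $C\sqrt\ep\,n_k$ coordinates of $z_k(x)$ have modulus at most $\sqrt\ep\|\bar x\|$. All other coordinates keep their signs.
\end{proof}

\begin{lemma}\label{separate}
For each $\theta>0$ there is $c_\theta>0$ with the following property. Let $x,x'\in[-1,1]^p$ be deterministic, with norms tending to infinity, and let the angle between $\bar x$ and $\bar x'$ be at least $\theta$. For $k\le L$, the probability that $\cG(x)\cap\cG(x')$ holds and $R^{(k)}(x),R^{(k)}(x')$ differ in fewer than $c_\theta n_k$ places is at most $Le^{-c_\theta d_k}$.
\end{lemma}

\begin{proof}
Condition on $\cF_{i-1}$, where $i\le k$. Suppose that the conditions defining $\cG(x)$ and $\cG(x')$ hold up to layer $i-1$. Suppose also that the unit vectors $u,u'$ along $\bar h_{i-1}(x),\bar h_{i-1}(x')$ form an angle of at least a constant $\theta_{i-1}>0$. Their coordinates tend to zero uniformly. The bivariate Lindeberg theorem, and compactness of the range of their correlation, give
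\[
\Pr\{\ip wu>1,\ \ip w{u'}<0\}\ge2\eta_i
\]
with $\eta_i>0$ depending only on $\theta_{i-1}$. Outside probability $e^{-2\eta_i^2n_i}$, at least $\eta_in_i$ rows of $\bar W_i$ satisfy these two inequalities.

At the corresponding nodes the patterns differ and $h_i(x')$ vanishes, while the squares of the coordinates of $h_i(x)$ sum to at least $2\eta_i\|\bar h_{i-1}(x)\|^2$. On $\cG(x)$ this is at least $\eta_i\|\bar h_i(x)\|^2/8$. So the next angle is at least $\theta_i=\arcsin\sqrt{\eta_i/8}$. Start from $\theta_0=\theta$ and sum the exceptional probabilities.
\end{proof}

Call a zero $x$ of the node $(l,j)$ \emph{steep} if $\|F_j(R(x))\|\ge\sqrt p/2$. The last lemma replaces the activation pattern by an independent one. At a fixed input this device appears in \citet{hn}. We extend it to zeros by counting sign changes, in the manner of \citet{wen}.

\begin{lemma}\label{flip}
(a) If $p\to\infty$, the expected number of zeros of the node $(l,j)$ on a fixed line $\Gamma$ that are not steep is $o(1)$, uniformly in $j$ and $\Gamma$.

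(b) Let $l<L$, let $x$ be $\cF_l$-measurable, and put $y(x)=J_{l+1,L}(R(x))^T\beta$. Fix $\eta>0$. With conditional probability $1-o(1)$ given $\cF_l$, uniformly in $x$, we have $\|y(x)\|^2\le2n_{l+1}$, and at most $C\eta n_{l+1}$ coordinates of $y(x)$ have modulus below $\eta$.
\end{lemma}

\begin{proof}
To \emph{flip} a hidden node $\nu$ means to negate its bias and its incoming and outgoing weights. Flips commute and preserve the law of the parameters. For a frozen pattern $R$, flipping $\nu$ negates $z^R_\nu$ and leaves every other frozen preactivation unchanged.

For (a), fix a pattern $R$ of the $K$ nodes in layers $1,\dots,l-1$. Let $x_R$ be the zero of $z^R_{(l,j)}$ on $\Gamma$, if there is one. Flips of these $K$ nodes change neither $x_R$ nor $F_j(R)$. By the proof of Proposition \ref{prop}, almost surely none of their frozen preactivations vanishes at $x_R$. By \eqref{frozen}, exactly one of the $2^K$ combinations of flips makes $R$ the true pattern of these nodes at $x_R$. Therefore
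\[
\Pr\{x_R\text{ exists, has pattern }R\text{ and is not steep}\}\le2^{-K}\Pr\{\|F_j(R)\|<\sqrt p/2\}.
\]
Summing over $R$ bounds the expectation in (a) by $\Pr\{\|F_j(R^\circ)\|<\sqrt p/2\}$, where $R^\circ$ is uniform and independent of the parameters. Put $u_l=e_j$ and $u_k=D_k(R^\circ)W_{k+1}^Tu_{k+1}$ for $k<l$. Given $u_{k+1}$, the quantity $\|u_k\|^2$ is an average of $n_k$ independent variables with mean $\|u_{k+1}\|^2$ and variance at most $C\|u_{k+1}\|^4$. So $\|u_k\|\to1$ in probability. In the same way $\|F_j(R^\circ)\|^2/p=\|W_1^Tu_1\|^2/p\to1$.

For (b), condition on $\cF_{l+1}$ and flip the nodes of layers $l+2,\dots,L$. These flips leave $J_{l+1,L}(R)^T\beta$ unchanged for each frozen $R$. The frozen preactivations at $x$ are almost surely nonzero, so exactly one combination again makes $R$ the true pattern. Thus $y(x)$ has the law of $J_{l+1,L}(R^\circ)^T\beta$. This vector equals $W_{l+2}^Tu_{l+2}$, where $W_{L+1}=\beta^T$ and the recursion now starts from $u_{L+1}=1$. Its coordinates are independent given $u_{l+2}$, and $\|u_{l+2}\|\to1$ in probability. Apply (F2) and the law of large numbers.
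\end{proof}

\subsubsection{Upper bound}\label{upper}

\noindent[Step 1] \emph{Arbitrary $p$.} In the first case of \eqref{pairs} take $d=p+\lambda$, and in the second take $d=d_{l+1}+\lambda$. The set $V$ is $d$-small. Apply Lemma \ref{propagate} layer by layer; its hypothesis persists because $\min(d,n_k)\ge d_{k+1}$ whenever $d\ge d_k$. W.h.p.\ $\sqrt{d'/d}\,T$ is $d'$-small, where $d'\ge\lambda$ is the minimum of $d$ and the widths traversed. By (F1) with $u=2\lambda$, an independent vector $w$ satisfies $\sup_T|\ip wt|\le C\sqrt d$ outside probability $n_l^{-2}$. Use this for each $w_j$ in the first case and for $\beta$ in the second. W.h.p.,
\begin{equation}\label{crude}
\max_{j,R}\|F_j(R)\|\le C\sqrt{p+\lambda},\qquad \max_{j,R}|B_j(R)|\le C\sqrt{d_{l+1}+\lambda}.
\end{equation}
Moreover, $\|F_j\|\le\kappa\sqrt p$ if $l=1$, and $|B_j|\le\kappa$ if $l=L$. By \eqref{factor}, $\overline\Delta_l\le Cs_l\gamma_l$ w.h.p.

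\medskip\noindent[Step 2] \emph{The case $p=o(\lambda)$.} Put $X_j=\max_R\|F_j(R)\|/\sqrt\lambda$ and $Y_j=\max_R|B_j(R)|/\sqrt\lambda$. By Lemmas \ref{patterns} and \ref{low}(b), w.h.p.\ each of the sets
\[
\{J_{0,l-1}(R)v:R\in\cR,\ v\in S^{p-1}\},\qquad \{J_{l,L}(R)e_j:R\in\cR\}\quad(j\le n_l)
\]
has an $\omega$-net of size $e^{O(p)}=n_l^{o(1)}$. Apply Lemma \ref{moderate} to the net points and \eqref{incr} to the remainders. The conditional probability of exceeding a fixed level $\alpha>0$ is then at most $n_l^{-(\alpha-\omega)^2/2+o(1)}+n_l^{-1/\omega}$. Taking $\ep$ small, we obtain for fixed $\alpha,\alpha'\ge0$ and $\eta>0$
\begin{equation}\label{tails}
\begin{aligned}
\Pr\{X_j\ge\alpha\mid\cF_{l-1}\}&\le n_l^{-\alpha^2/2+\eta}&&(l>1),\\
\Pr\{Y_j\ge\alpha'\mid\cF_L\}&\le n_l^{-\alpha'^2/2+\eta}&&(l<L).
\end{aligned}
\end{equation}
These bounds hold for all $j$ on events of probability tending to one, which belong to $\cF_{l-1}$ and $\cF_L$ respectively.

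If $l=1$, a union bound gives $\max_jY_j\le\sqrt2+o_P(1)$. If $l=L$, it gives $\max_jX_j\le\sqrt2+o_P(1)$. Let $1<l<L$. Since $X_j$ is $\cF_L$-measurable, the two bounds in \eqref{tails} multiply. So if $\alpha^2+\alpha'^2>2$, w.h.p.\ no $j$ has both $X_j\ge\alpha$ and $Y_j\ge\alpha'$. For any $\delta>0$, finitely many such quadrants cover $\{(x,y)\in[0,\infty)^2:x^2+y^2\ge2+\delta\}$. Hence
\[
\max_jX_jY_j\le\tfrac12\max_j(X_j^2+Y_j^2)\le1+o_P(1).
\]
With \eqref{factor} and the deterministic bounds at the end of Step 1, this gives the three upper bounds in Theorem \ref{main}(ii).

\subsubsection{Lower bound when $p\le\lambda$}\label{lower1}

Fix a small $\ep>0$. Let $x_0=0$ if $l>1$ and $x_0=e_1$ if $l=1$. Put $R_0=R(x_0)$ and $\Gamma_0=\{x_0+se_1:|s|\le\ep\}$. Combine Lemmas \ref{segment} and \ref{low}(b) with \eqref{incr}, applied to each $w_j$ and to $\beta$. W.h.p., for all $j$ and all $x\in\Gamma_0$,
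\begin{equation}\label{freeze}
\|F_j(R(x))-F_j(R_0)\|+|B_j(R(x))-B_j(R_0)|\le\omega\sqrt\lambda.
\end{equation}
We first find many nodes that have a zero on $\Gamma_0$ and a large forward factor. We then show that one of them has a large backward factor.

\medskip\noindent[Step 1] Let $l>1$ and fix $\alpha\in[1,\sqrt2)$. Put $t=(J_{0,l-1}(R_0)e_1,0)$ and $h=\bar h_{l-1}(0)$. Iterating \eqref{bern} shows that $\|t\|\to1$, $\|h\|\to1$ and $\ip th\to0$ in probability. By Lemma \ref{matrix}(a) applied to singletons, both vectors are w.h.p.\ flat. With $\bar w_j$ the $j$th row of $\bar W_l$, define
\[
S=\big\{j:\ \ip{\bar w_j}t\ge\alpha\sqrt\lambda,\ \ |\ip{\bar w_j}h|\le\theta\alpha\sqrt\lambda\big\},\qquad\theta=\ep/4.
\]
If the first condition holds and the second fails, then $\ip{\bar w_j}{t\pm\theta h}\ge(1+\theta^2)\alpha\sqrt\lambda$ for one of the signs. By Lemma \ref{moderate}, this has conditional probability $n_l^{-(1+\theta^2)\alpha^2/2+o(1)}$ given $\cF_{l-1}$. That is negligible compared with the probability $n_l^{-\alpha^2/2+o(1)}$ of the first condition. The rows are independent, so w.h.p.
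\begin{equation}\label{size}
|S|\ge n_l^{1-\alpha^2/2-o(1)}.
\end{equation}
For $j\in S$, \eqref{freeze} shows that the node $(l,j)$ has slope at least $(\alpha-\omega)\sqrt\lambda\ge\alpha\sqrt\lambda/2$ along $\Gamma_0$. Its value at $0$ has modulus at most $\ep\alpha\sqrt\lambda/4$. So it has a zero $x_j\in\Gamma_0$, and $\|F_j(R(x_j))\|\ge(\alpha-\omega)\sqrt\lambda$.

For $l=1$, define instead
\[
S=\big\{j:\ \|w_j\|\ge a\sqrt p,\ \ (1-\ep)\kappa\le-(b_1)_j<w_{j1}\big\}.
\]
Each $j\in S$ has the zero $x_j=-((b_1)_j/w_{j1})e_1\in\Gamma_0\cap(-1,1)^p$. For $a=1/2$, the probability that $j\in S$ is bounded below. Indeed, the second condition has a fixed positive probability and forces $w_{j1}\ge1/2$, while $\Pr\{\sum_{i\ge2}w_{ji}^2\ge(p-1)/4\}\ge c$ by the Paley--Zygmund inequality. For $a=(1-\ep)\kappa$, the probability is at least $\frac12\Pr\{\xi\ge(1-\ep)\kappa\}^{p+1}$, which is $n_1^{-o(1)}$ if $p=o(\lambda)$. In both cases $|S|\ge n_1^{1-o(1)}$ w.h.p.

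\medskip\noindent[Step 2] The set $S$ is $\cF_l$-measurable. If $l=L$, it is independent of $\beta$, and so $\max_{j\in S}|B_j|=\max_{j\in S}|\beta_j|\to\kappa$ in probability.

Let $l<L$, and suppose that $|S|\ge n_l^{\alpha'^2/2-o(1)}$ w.h.p.\ for some $\alpha'>0$. We claim that
\begin{equation}\label{back}
\max_{j\in S}B_j(R_0)\ge(\alpha'-o_P(1))\sqrt\lambda.
\end{equation}
Condition on $\cF_L$. By Lemma \ref{low}, the vectors $t_j=J_{l,L}(R_0)e_j$ are flat and satisfy $\ip{t_j}{t_{j'}}=I(j=j')+o(1)$ uniformly. Let $Z$ count the $j\in S$ with $\ip\beta{t_j}\ge\alpha'\sqrt\lambda$, and put $Q=|S|n_l^{-\alpha'^2/2}\ge n_l^{-o(1)}$. If two distinct indices are counted, then $\ip\beta{t_j+t_{j'}}\ge2\alpha'\sqrt\lambda$. Lemma \ref{moderate} therefore gives
\[
\E Z=Qn_l^{o(1)},\qquad \E Z^2\le(Q+Q^2)n_l^{o(1)},\qquad \Pr\{Z>0\}\ge\frac{(\E Z)^2}{\E Z^2}\ge e^{-o(\lambda)}.
\]
The function $\Phi(\beta)=\max_{j\in S}\ip\beta{t_j}$ is convex and $2$-Lipschitz. Comparing the last bound with the upper tail in (F3) forces $\E\Phi\ge(\alpha'-o(1))\sqrt\lambda$. The lower tail in (F3) now proves \eqref{back}.

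\medskip\noindent[Step 3] By \eqref{freeze}, replacing $R_0$ by $R(x_j)$ in \eqref{back} costs at most $\omega\sqrt\lambda$. By Proposition \ref{prop}, $(l,j,R(x_j))$ is realized at $x_j\in(-1,1)^p$. Take $\alpha'=\sqrt2$ for $l=1$. For an inner layer take $\alpha=\alpha'=1$, as \eqref{size} allows. By \eqref{factor}, w.h.p.
\begin{equation}\label{lowfinal}
\frac{\underline\Delta_l}{s_l}\ge(1-\omega)\begin{cases}
a\sqrt{2p\lambda},&l=1,\\ \lambda,&1<l<L,\\ \kappa\alpha\sqrt\lambda,&l=L.
\end{cases}
\end{equation}
Here $\alpha\in[1,\sqrt2)$ is arbitrary. We may always take $a=1/2$, and we may take $a=(1-\ep)\kappa$ when $p=o(\lambda)$.

\subsubsection{Lower bound when $p>\lambda$}\label{lower2}

Now $d_k\to\infty$ for all $k\le L$. We prove that w.h.p.
\begin{equation}\label{highfinal}
\underline\Delta_l\ge cs_l\sqrt{p\,d_{l+1}}.
\end{equation}
The plan is to find a single node with exponentially many well separated steep zeros.

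\medskip\noindent[Step 1] Let $q=\lfloor p/2\rfloor$. By Hoeffding's inequality and a greedy choice, there are at least $e^{q/8}$ points $x_r^0\in\{\pm\frac12\}^q\times\{0\}^{p-q}$ that pairwise differ in at least $q/4$ coordinates. The cosine between two of the vectors $\bar x_r^0$ is at most $(1+q/8)/(1+q/4)$, so their angle is at least $1$. Let $c_1$ be the constant of Lemma \ref{separate} for $\theta=1$. Fix $\ep$ so that the quantity $C\sqrt\ep$ in Lemma \ref{segment} is at most $c_1/4$.

Let $v$ equal $\ep/2$ in the coordinates $q+1,\dots,2q$ and zero elsewhere. Put $\Gamma_r=\{x_r^0+sv:0\le s\le1\}\subset(-1,1)^p$. The augmented endpoints of $\Gamma_r$ form an angle of at least $\ep/2$. By Lemmas \ref{segment} and \ref{separate}, w.h.p.\ at least $2c'n_l$ nodes of layer $l$ have different activations at the two endpoints, for a constant $c'>0$. Each of these nodes has a zero on $\Gamma_r$. By Lemma \ref{flip}(a) and Markov's inequality, only $o_P(n_l)$ nodes have a zero there that is not steep.

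Call $r$ \emph{good} if at least $c'n_l$ nodes of layer $l$ have a steep zero on $\Gamma_r$, the event $\cG(x_r^0)$ holds, and all patterns on $\Gamma_r$ are $c_1/4$-close to $R(x_r^0)$. Each $r$ is good with probability $1-o(1)$, uniformly in $r$.

If $l=L$, the nodes with a steep zero on $\Gamma_1$ are determined by $\cF_L$. W.h.p.\ one of them has $|\beta_j|\ge1/2$, which proves \eqref{highfinal} because $d_{L+1}=1$.

\medskip\noindent[Step 2] Let $l<L$, $d=d_{l+1}$ and $m=n_{l+1}$. Keep only $M=\lfloor e^{c_0d}\rfloor$ segments, where $c_0=\min(c_1/4,1/20)$. By Markov's inequality, all but $o_P(M)$ of them are good. Since $M^2Le^{-c_1d}\to0$, Lemma \ref{separate} shows that w.h.p.\ the patterns $R^{(l+1)}(x_r^0)$ of good indices are pairwise at distance at least $c_1m$.

Let $j$ be the first node of layer $l$ that has a steep zero on the largest number of segments. On each of these segments let $x_r$ be its first steep zero. These choices are $\cF_l$-measurable. By double counting, w.h.p.\ there are at least $c'M/2$ such segments. Fix $\eta$ so that the quantity $C\eta$ in Lemma \ref{flip}(b) is at most $c_1/8$. By that lemma and Markov's inequality, w.h.p.\ there is a set $A$ of at least $c'M/4$ of these indices such that:
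\begin{itemize}
\item the patterns $R^{(l+1)}(x_r)$, $r\in A$, are pairwise at distance at least $c_1m/2$;
\item for $r\in A$, we have $\|y(x_r)\|^2\le2m$, and at most $c_1m/8$ coordinates of $y(x_r)$ have modulus below $\eta$.
\end{itemize}

\noindent[Step 3] Let $w$ be the $j$th column of $W_{l+1}$. The node $(l,j)$ vanishes at every $x_r$, so $R(x_r)$ and $y(x_r)$ do not depend on $w$. Neither does the existence of $A$, and we can choose $A$ without looking at $w$. Condition on $\cF_l$ and on all later parameters other than $w$. Then
\[
B_j(R(x_r))=\ip w{t_r},\qquad t_r=D_{l+1}(R(x_r))\,y(x_r),\qquad\|t_r\|\le2\quad(r\in A),
\]
where the $t_r$ are fixed and $w$ has its original distribution.

Apply $\phi(s)=\min(|s|,\eta/\sqrt m)$ to every coordinate of $t_r$. For distinct $r,r'\in A$, there are at least $c_1m/4$ coordinates at which the patterns differ and both $y(x_r)$ and $y(x_{r'})$ have modulus at least $\eta$. At each of them, one of $\phi(t_r),\phi(t_{r'})$ equals $0$ and the other equals $\eta/\sqrt m$. So the vectors $\phi(t_r)$ are $\eta\sqrt{c_1}/2$-separated. Write $w_i=\varepsilon_i|w_i|$. Jensen's inequality and (F4) give
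\[
\E\max_{r\in A}\ip w{t_r}\ge\E|\xi|\cdot\mathsf b(\{\phi(t_r):r\in A\})\ge c\min\big(\sqrt{\log|A|},\sqrt m\big)\ge c\sqrt d.
\]
By (F3), w.h.p.\ the maximum is at least $c\sqrt d/2$. Each $x_r$ is steep, so \eqref{factor} and Proposition \ref{prop} prove \eqref{highfinal}.

\subsubsection{Proof of Theorem \ref{main}}

The upper bounds were proved in Section \ref{upper}. For the lower bound in (i), split the sequence of architectures according to whether $p\le\lambda$. If $p\le\lambda$, then $d_{l+1}\le\lambda$, and \eqref{lowfinal} with a small fixed $\ep$ gives $\underline\Delta_l\ge cs_l\gamma_l$. If $p>\lambda$, then $d_{l+1}\ge\lambda$ for $l<L$. So $\gamma_l\le2\sqrt{p\,d_{l+1}}$ in all cases, and \eqref{highfinal} applies. For the lower bound in (ii), let $\ep\downarrow0$ and $\alpha\uparrow\sqrt2$ in \eqref{lowfinal}. \qed

\subsubsection{Proof of Theorem \ref{gauss}}

Facts (F1)--(F4) hold for Gaussian $\xi$, with (F3) supplied by Gaussian concentration. The lemmas use boundedness only through these facts and sub-Gaussian tails, so they remain valid. Lemma \ref{moderate} now holds without flatness, since $\ip wt$ is exactly Gaussian. Flatness is used nowhere else, and the other assertions of Lemma \ref{low} are trivial when $J$ is the identity.

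Hence the arguments given for inner layers in Sections \ref{upper} and \ref{lower1} apply to every $l$, with $x_0=0$. They give \eqref{crude}, the lower bound $(1-o_P(1))s_l\lambda$ for $p\le\lambda$, and the matching upper bound for $p=o(\lambda)$.

For $p>\lambda$ and $l<L$, Section \ref{lower2} is unchanged. For $p>\lambda$ and $l=L$, its first step provides at least $c'n_L$ nodes with steep zeros, independently of $\beta$. W.h.p.\ one of them has $|\beta_j|\ge\sqrt\lambda$. Thus $\underline\Delta_L\ge s_L\sqrt{p\lambda}/2$, which is the required order. \qed

\end{document}
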